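# Generation of Fixed-Size Regressions for On-line Estimation of Analytic Nonlinear Models on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line estimation of constant parameters from a sampled regression $y=h(u,\theta)+d$, where $h$ is real analytic, possibly non-separable, and $u,\theta$ range over compact sets. We show that a fixed number of samples, selected on-line, reproduces the largest residual of the whole record within a factor $1+\varepsilon$, at every parameter value and for all time. This number depends only on the model and on $\varepsilon$. Without noise, the resulting estimator is exact under interval excitation of any level. With bounded noise, its error is at most twice the off-line minimax error for a noise bound $1+\varepsilon$ times larger. For sub-Gaussian martingale noise, a second fixed-memory estimator is strongly consistent, also in closed loop, when the excitation grows faster than $\log t\,\log\log t$. Both constructions rest on a uniform version of Hilbert's basis theorem. The constants are not explicit, and each step involves global optimization problems of fixed size.

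## I. Introduction

A gradient estimator stops improving when its regressor stops being exciting, even if the data already collected determine the parameters. Bobtsov, Yi, Ortega and Astolfi [1] proposed to remedy this by generating on-line a *new* regression equation that retains the excitation of the past. Later schemes achieve exponential convergence under interval excitation (IE) alone [2], [3], [4]. They require a linear or *separable* model, $h(u,\theta)=\psi(u)^\top c(\theta)$. For such a model, finitely many filtered products of $y$ and $\psi$ summarize the record.

No such summary is at hand for a *non-separable* model. Some particular nonlinearities can be converted to separable form [5], [6], but the general on-line problem is described in [6] as essentially open. Other recursive designs need persistent excitation [7] or further assumptions on the parameterization [8]. Nonlinear least squares applies generally, but uses the whole record; see, for example, [9]. Nonlinear regressions also arise in observer design [10]. The basic question is therefore whether a memory of fixed size can retain what an arbitrarily long record says about $\theta$.

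There are several partial answers. Concurrent learning keeps a bounded stack of samples for linear regressions [11]. For analytic models with $q$ parameters, $2q+1$ generic noise-free experiments suffice [12], but that result does not cover arbitrary inputs or noise. The closest work known to us is on streaming $\varepsilon$-kernels [13], [14]. Chan's algorithm [14] yields a fixed-size summary for every model whose residual can be linearized in finitely many features. Truncating a Taylor series does not extend this to analytic models. It leaves an absolute error, which destroys exactness and masks any excitation weaker than itself.

We answer the question for all analytic models on compact sets, with the following results.

1. A fixed number of samples, selected on-line, reproduces the largest residual of the record with *relative* error $\varepsilon$ (Proposition 3). No excitation is assumed. Exactness under IE and near-minimax robustness follow (Corollary 1).
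2. For sub-Gaussian noise and closed-loop inputs, a fixed-memory estimator fits the noise-free outputs with total squared error $O(\log t\,\log\log t)$ (Proposition 4). The classical bound for recursive least squares in *linear* regression is $O(\log t)$ [15].
3. For deterministic inputs and uncorrelated noise of bounded variance, Wu's non-square summability condition [16] is sufficient for consistency in probability of off-line least squares (Proposition 5).

Section II states the problem and Section III proves the basis theorem. Section IV constructs the new regression, and Section V treats random noise. Examples are given in Section VI and open questions in Section VII.

**Notation.** $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm. Inequalities and maxima between functions are pointwise. "Analytic" means real analytic. $C$ denotes constants that do not depend on the data or on time.

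## II. Problem Formulation

Consider the samples
$$y_t=h(u_t,\theta)+d_t,\qquad t=1,2,\dots,\tag{1}$$
where $u_t\in U$ and $y_t\in\mathbb R$ are measured, $d_t$ is noise, and $\theta\in\Theta\subset\mathbb R^q$ is unknown.

**Assumption 1.** $U$ and $\Theta$ are compact subsets of Euclidean spaces, and $h$ is analytic on a neighborhood of $U\times\Theta$.

We call $(h,U,\Theta)$ the *model*. For $\vartheta,\vartheta'\in\Theta$ define
$$r_i(\vartheta):=y_i-h(u_i,\vartheta),\qquad J_t:=\max_{i\le t}|r_i|,$$
$$\Delta_i(\vartheta,\vartheta'):=h(u_i,\vartheta)-h(u_i,\vartheta'),\qquad D_t:=\sum_{i\le t}\Delta_i^2 .$$
The set $\{J_t\le\delta\}$ consists of the parameters compatible with the record and the noise bound $\delta$. The function $D_t$ measures excitation. The input is *IE at $\theta$* if there is a time $t_c$ such that
$$D_{t_c}(\theta,\vartheta)>0\qquad\text{for all }\vartheta\in\Theta\setminus\{\theta\}.\tag{2}$$
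This says only that the first $t_c$ noise-free samples determine $\theta$. Neither $t_c$ nor a level of excitation is known.

An algorithm has *fixed memory* if it updates a fixed number of real variables from their present values and the new sample. In our algorithms these variables are samples, weights, running sums and labels from a finite set.

## III. A Uniform Basis Theorem

Hilbert's basis theorem says that, locally, finitely many of the residuals generate all the others. We need bounds on their number and on the multipliers that hold for all records and all weightings of the samples.

**Proposition 1.** *Let $V$ and $X\subset\mathbb R^n$ be compact subsets of Euclidean spaces, and let $F$ be analytic near $V\times X$. There is an integer $N\ge2$ such that every finite sequence*
$$f_i=\lambda_iF(v_i,\cdot),\qquad \lambda_i\in\mathbb R,\quad v_i\in V,\tag{3}$$
*has the following properties.*

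**P1** *There is a set $S$ of at most $N$ indices such that, for all $i$,*
$$f_i=\sum_{s\in S}a_{is}f_s\quad\text{on }X.$$
*The functions $a_{is}:\mathbb R^n\to\mathbb R$ are smooth and $N$-Lipschitz. They and their partial derivatives of order at most $n$ are bounded by $N$.*

**P2** *If all $|\lambda_i|\le T$, with $T\ge2$, then all but at most $N\log T$ indices $i$ satisfy*
$$|f_i|\le N\max\{1,|f_1|,\dots,|f_{i-1}|\}\quad\text{on }X.$$

The normalization in Step 1 below is a device of Denef and van den Dries [17]. The induction follows the pattern of Oka's coherence theorem [18]. Property P2 is akin to a bound on the eluder dimension [19].

*Proof.* We use three standard facts about the ring of convergent real power series, whose maximal ideal we denote by $\mathfrak m$ [20].

- The ring is Noetherian.
- Every ideal $I$ equals $\bigcap_k(I+\mathfrak m^k)$ (Krull's theorem).
- Suppose $P(z,s)$, with $s$ scalar, is such that $P(0,s)$ vanishes to order exactly $\ell$. Then every series is a multiple of $P$ plus a polynomial in $s$ of degree less than $\ell$, whose coefficients are series in $z$ (Weierstrass division).

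Call a *class* any set of germs at $0\in\mathbb R^n$ of the form $\mathcal F=\{F(v,\cdot):v\in V\}$, with $V$ compact and $F$ analytic near $V\times\{0\}$. Finite unions, sums and products of classes are classes, and so is $[-C,C]\,\mathcal F$. By compactness, the members of a class extend holomorphically to a common polydisc, with a common bound.

We first prove a local claim. *For every class $\mathcal F$ there are an integer $N$ and a class $\mathcal P$ such that, for every $T\ge2$ and every finite sequence $f_i\in T\mathcal F$:*

- **(a)** *there is a set $S$ of at most $N$ indices such that each $f_i$, $i\notin S$, is a sum of at most $N$ terms $pf_s$, with $p\in\mathcal P$ and $s\in S$;*
- **(b)** *there is a set $S$ of at most $N\log T$ indices such that each $f_i$, $i\notin S$, is a sum of at most $N$ terms $p$ or $pf_s$, with $p\in\mathcal P$ and $s<i$.*

In either case we call the elements of $S$ *pivots* and such sums *admissible*. We argue by induction on $n\ge0$. We enlarge $N$ and $\mathcal P$ finitely many times, in a way that depends only on $\mathcal F$.

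A sequence may be split into a bounded number of subsequences, which are treated separately. By compactness we may therefore restrict the parameter of a class to a sufficiently small neighborhood of any one of its values.

*Step 1: normalization.* Near $(v^0,0)$ write $F(v,x)=\sum_\alpha c_\alpha(v)x^\alpha$. The ideal $I$ generated by all the $c_\alpha$ is generated by those with $|\alpha|_1\le L$, for some $L$. The remaining part of the series belongs to $I\cdot(x)^{L+1}+\mathfrak m^k$ for every $k$. By Krull's theorem it belongs to $I\cdot(x)^{L+1}$. Hence
$$F(v,x)=\sum_{|\alpha|_1\le L}c_\alpha(v)\big(x^\alpha+e_\alpha(v,x)\big),\qquad e_\alpha\in(x)^{L+1}.$$
For $w=(v,\gamma)$, with $v$ in a small closed ball and $|\gamma|=1$, set
$$P(w,x):=\sum_{|\alpha|_1\le L}\gamma_\alpha\big(x^\alpha+e_\alpha(v,x)\big).$$
No germ $P(w,\cdot)$ is zero, since its Taylor coefficients up to order $L$ are the $\gamma_\alpha$. We can now write
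$$f_i=\tau_iP(w_i,\cdot),\qquad 0\le\tau_i\le CT.$$
Splitting the sequence again, we assume that all $w_i$ are close to one point $w^0$.

*Step 2: division.* Let $n\ge1$ and $x=(x',x_n)$. After a linear change of $x$, the series $P(w^0,0,x_n)$ has a finite order $\ell$. Weierstrass division in the variables $(w,w',x)$, at the point $(w^0,w^0,0)$, gives
$$P(w,x)=Q(w,w',x)P(w',x)+\sum_{l<\ell}R_l(w,w',x')\,x_n^l .\tag{4}$$
For $n=0$, equation (4) holds with $\ell=0$ and $Q=P(w)/P(w')$.

For (a), discard zero terms and take as pivot an index $s$ with the largest $\tau_s$.

For (b), each $f_i$ with $\tau_i\le1$ is itself an admissible term $p$, and we set it aside. Group the other indices according to $2^{k-1}<\tau_i\le2^k$. Take the first index $s$ of each group as the pivot of that group. This creates at most $C\log T$ pivots.

In both cases each remaining index $i$ has a pivot $s$ with $\tau_i/\tau_s\le2$. By (4),
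$$\rho_i:=f_i-\frac{\tau_i}{\tau_s}Q(w_i,w_s,\cdot)f_s=\tau_i\sum_{l<\ell}R_l(w_i,w_s,\cdot)\,x_n^l .$$
If $\ell=0$ the claim is proved. This covers $n=0$.

*Step 3: elimination.* For every remaining index, $f_i-\rho_i$ is admissible. Moreover, $\rho_i$ is a polynomial in $x_n$ of degree less than $\ell$, with coefficients in $T\mathcal R$ for a fixed class $\mathcal R$ in $n-1$ variables.

Apply the induction hypothesis to the sequence of coefficients of $x_n^{\ell-1}$, and add its pivots to $S$. For any other remaining index $i$, this coefficient is an admissible sum of the corresponding coefficients of the $\rho_s$. Subtract from $\rho_i$ the same sum of the polynomials $\rho_s$, replacing each term $p$ by $p\,x_n^{\ell-1}$ in case (b).

The result has degree less than $\ell-1$ and still differs from $f_i$ by an admissible sum. Its coefficients lie in $T\mathcal R'$, where $\mathcal R'$ is obtained from fixed classes by a bounded number of sums and products. After $\ell$ such rounds all remainders are zero. This proves (a) and (b).

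*Step 4: globalization.* At each $x^0\in X$ apply the local claim to the class $\{\tau F(v,x^0+\cdot):|\tau|\le1,\ v\in V\}$, with $T\ge\max_i|\lambda_i|$. The resulting identities hold on a neighborhood of $x^0$ that does not depend on the sequence. After shrinking it, Cauchy's estimates bound the derivatives of the multipliers there.

Cover $X$ by finitely many such neighborhoods and take the union of their pivot sets. Then (b) gives P2, and (a) with a fixed smooth partition of unity gives P1. ∎

## IV. Generation of the New Regression

### A. An ordered stack

Property P1 selects $S$ with hindsight. If we applied it after each arrival, the constants would multiply indefinitely. We avoid this by weighting the stored functions according to their order of arrival. Set
$$\mu:=2N^2,\qquad\Lambda:=\mu^{N+1},\qquad\kappa:=\Lambda^N .$$

The *stack* is a list $g_1,\dots,g_N$, oldest first and initially zero. Each entry is stored through its pair $(\lambda,v)$. When $f_t$ arrives, append it as $g_{N+1}$ and put
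$$b_i:=\Lambda^{N+1-i}g_i,\qquad i=1,\dots,N+1.$$
Then delete one entry $j$ and close the gap. The new weighted entries are
$$b_i^+=b_i\quad(i<j),\qquad b_i^+=\Lambda b_{i+1}\quad(j\le i\le N).$$
Write $B_t:=\max_{i\le N}|b_i^+|$ and $B_0:=0$.

**Proposition 2.** *For every sequence (3) the following hold.*

**S1** *At each step there is a choice of $j$ for which*
$$b_j=\sum_{i=1}^Nc_i\,b_i^+\quad\text{on }X,$$
*where each function $c_i$ is bounded by $1/(2N)$ and is $1/(2N)$-Lipschitz. In particular, $|b_j|\le B_t$.*

**S2** *If every deleted entry satisfies $|b_j|\le B_t$ on $X$, then $B_t$ is nondecreasing in $t$. The stack after step $t$ then satisfies*
$$\max_{i\le t}|f_i|\le B_t\le\kappa\max_{i\le N}|g_i|\quad\text{on }X.\tag{5}$$

*Proof.* Apply P1 to the $N+1$ functions $\mu^ib_i$ and choose $j\notin S$. Then
$$b_j=\sum_{i\ne j}a_i\,\mu^{i-j}b_i ,$$
where each $a_i$ is bounded by $N$ and is $N$-Lipschitz. Put $c_i=a_i\mu^{i-j}$ for $i<j$, and $c_{i-1}=a_i\mu^{i-j}/\Lambda$ for $i>j$. In both cases the factor multiplying $a_i$ is at most $1/\mu$. This proves S1.

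Under the hypothesis of S2, all of $|b_1|,\dots,|b_{N+1}|$ are at most $B_t$. Hence $B_t\ge\max\{B_{t-1},|f_t|\}$, and the first inequality in (5) follows by induction. The second holds because the largest weight is $\kappa$. ∎

### B. Main result

We now improve the factor $\kappa$ to $1+\varepsilon$.

**Proposition 3.** *Let Assumption 1 hold. There are constants $C,c$, depending only on the model, with the following property. For every $\varepsilon\in(0,1]$ there is an on-line algorithm that stores at most $C\varepsilon^{-c}$ of the past samples, together with labels from a finite set. If $S_t$ indexes the samples stored at time $t$, then*
$$\hat J_t(\vartheta):=\max_{s\in S_t}|y_s-h(u_s,\vartheta)|$$
*satisfies*
$$\hat J_t(\vartheta)\le J_t(\vartheta)\le(1+\varepsilon)\hat J_t(\vartheta)\tag{6}$$
*for every sequence $(u_i,y_i)\in U\times\mathbb R$, every $t\ge1$ and every $\vartheta\in\Theta$.*

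*Proof.* The residuals $r_i$ have the form (3), with $X=\Theta$ and
$$F(v,\vartheta)=v_1-v_2h(u,\vartheta),\qquad v=(v_1,v_2,u)\in[-1,1]^2\times U.$$
We feed them to the stack. Let $\nu$ be the least positive integer for which $\eta:=2^{-\nu}$ satisfies
$$3N\kappa\,\eta\,(\nu+2)^N\le\varepsilon/4.\tag{7}$$
Cover $\Theta$ by $O(\eta^{-q})$ compact subsets of diameter at most $\eta$, called *cells*. Define the finite set of labels
$$\mathcal A:=\{a\in(\eta\mathbb Z)^N:|a|_1\le1\}.$$

*The deletion rule.* At step $t$ choose $j$ and, for each cell, a constant vector $\bar c\in\mathcal A$ with $|\bar c|_1\le1/2$, such that
$$\Big|b_j-\sum_{i\le N}\bar c_i\,b_i^+\Big|\le2N\eta B_t\quad\text{on that cell}.\tag{8}$$
There are finitely many candidates, and S1 shows that one of them works. Indeed, freezing the functions $c_i$ at a point of the cell costs at most $\eta B_t/2$. Rounding them toward zero costs at most $N\eta B_t$.

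By (7), $2N\eta\le1/2$. Thus (8) implies $|b_j|\le B_t$, and S2 applies.

*The labels.* Fix a cell. Each past sample has a label $a\in\mathcal A$ for this cell. At step $t$, extend the old labels by $a_{N+1}=0$ and give the new sample the vector $(0,\dots,0,1)\in\mathbb R^{N+1}$. Update all of them by
$$a_i^+=\begin{cases}[\,a_i+a_j\bar c_i\,],&i<j,\\[2pt] [\,a_{i+1}/\Lambda+a_j\bar c_i\,],&j\le i\le N,\end{cases}\tag{9}$$
where $[\cdot]$ rounds toward zero to $\eta\mathbb Z$. In terms of the tail sums $T_k:=\sum_{i\ge k}|a_i|$, equation (9) gives
$$T_k^+\le T_k-\tfrac12T_j\qquad\text{for all }k\le j.\tag{10}$$
Taking $k=1$ shows that $a^+\in\mathcal A$.

Two samples with equal labels keep equal labels forever. For each cell, the algorithm therefore stores just one sample for each label in use. The set $S_t$ consists of these samples and those in the stack.

*Error of one step.* If $T_j=0$, neither the label nor the function $\sum_ia_ib_i$ changes. If $T_j>0$, call the step *active* for that sample. By (8) and (9), in an active step
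$$\Big|\sum_{i\le N+1}a_ib_i-\sum_{i\le N}a_i^+b_i^+\Big|\le3N\eta B_t\quad\text{on the cell}.\tag{11}$$

*Number of active steps.* Let $\ell_k\in\{0,\dots,\nu+1\}$ be the number of binary digits of the integer $T_k/\eta$, with zero having no digits. After the sample's first step, every active step has $j\le N$. By (10), such a step does not increase $\ell_1,\dots,\ell_{j-1}$ and strictly decreases $\ell_j$. Thus $(\ell_1,\dots,\ell_N)$ decreases lexicographically. Each sample therefore has at most $(\nu+2)^N$ active steps, however long the record is.

*Conclusion.* On arrival, a residual equals $\sum_ia_ib_i$ exactly. We have $B_t\le\kappa J_t$ by (5), and $B_t$ is nondecreasing. Hence (7) and (11) show that, at any later time $t$, the residual is within $\varepsilon J_t/4$ of the function described by its label.

On each cell, every past residual is consequently within $\varepsilon J_t/2$ of a stored one. Therefore $J_t\le\hat J_t+\varepsilon J_t/2$, which yields the second inequality in (6). The first is immediate.

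The number of stored samples is $O(\eta^{-q-N})$. Since $1/\eta=O(\varepsilon^{-1}\log^N(2/\varepsilon))$, we may take $c=q+N+1$. ∎

The new regression consists of the equations $y_s=h(u_s,\theta)+d_s$, $s\in S_t$. By (6), $\hat J_t\ge J_{t_c}/(1+\varepsilon)$ for all $t\ge t_c$. Excitation that appeared once in the original regression is thus present in the new one at every later instant.

### C. Robustness

Let $\hat\theta_t$ minimize $\hat J_t$ over $\Theta$. For the given inputs $u_1,\dots,u_t$, let $\mathcal E_t(\delta)$ be the minimax estimation error over $\theta\in\Theta$ and $|d_i|\le\delta$. The infimum defining it runs over all estimators, including those that know $\delta$ and use the whole record.

**Corollary 1.** *Under Assumption 1, the following hold for every input sequence in $U$.*

**F1** *If $d_i\equiv0$ and (2) holds, then $\hat\theta_t=\theta$ for all $t\ge t_c$.*

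**F2** *For all $\delta\ge0$,*
$$\{J_t\le\delta\}\subset\{\hat J_t\le\delta\}\subset\{J_t\le(1+\varepsilon)\delta\}.$$

**F3** *If $|d_i|\le\delta$ for $i\le t$, then, although the algorithm does not use $\delta$,*
$$|\hat\theta_t-\theta|\le2\,\mathcal E_t\big((1+\varepsilon)\delta\big).$$

*Proof.* F2 follows directly from (6). If $|d_i|\le\delta$, then
$$J_t(\hat\theta_t)\le(1+\varepsilon)\hat J_t(\hat\theta_t)\le(1+\varepsilon)\hat J_t(\theta)\le(1+\varepsilon)\delta .$$
For $\delta=0$ this gives F1. In general, both $\theta$ and $\hat\theta_t$ could have produced the record with noise at most $(1+\varepsilon)\delta$. Any estimator errs by at least $|\hat\theta_t-\theta|/2$ for one of them, which gives F3. ∎

We note two consequences for parameters that may change.

- The test $\min_\Theta\hat J_t>\delta$ is never triggered while a constant parameter explains the data with noise at most $\delta$. It is triggered as soon as none explains them with noise at most $(1+\varepsilon)\delta$. This provides an automatic re-initialization rule, a question raised in [1].
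- The proof of Proposition 3 is unchanged if each $r_i$ is multiplied on arrival by an arbitrary weight. Geometrically growing weights give exponential forgetting with the same memory bound.

## V. Accumulating Excitation under Random Noise

### A. A generator that averages

Selecting samples does not average the noise. We therefore combine many weak samples into one new equation of large weight, and feed these equations to the stack.

**Assumption 2.** There are a filtration $(\mathcal G_t)$ and a constant $\sigma>0$ such that $u_t$ is $\mathcal G_{t-1}$-measurable, $d_t$ is $\mathcal G_t$-measurable, and
$$\mathbb E[\exp(sd_t)\mid\mathcal G_{t-1}]\le\exp(s^2\sigma^2/2)\qquad\text{for all }s\in\mathbb R.$$

This allows arbitrary feedback that keeps $u_t$ in $U$. Throughout this section, $N$ and $\kappa$ refer to the family $h(u,\vartheta)-h(u,\vartheta')$ on $X=\Theta^2$. Set
$$K:=2N\kappa,\qquad\beta:=1/(12K).$$

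A *generated equation* is a triple $(\lambda,u,\bar y)$. With it we associate
$$\bar r(\vartheta):=\lambda\big(\bar y-h(u,\vartheta)\big),\qquad g(\vartheta,\vartheta'):=\lambda\big(h(u,\vartheta)-h(u,\vartheta')\big).$$
We run the stack of Proposition 2 on the functions $g$ and store the corresponding triples. The estimate $\hat\theta$ minimizes the largest $|\bar r|$ in the stack. Ties are broken by taking the smallest index or the lexicographically smallest point. Put
$$G:=\max\Big\{1,\max_{\rm stack}|g|\Big\},\qquad\|f\|:=\max_X|f|/G .$$

Time is divided into *stages*, during which $G$ and $\hat\theta$ are frozen. Each stage starts with no groups of samples and ends when it emits one equation. At time $t$, compute $\alpha_t:=\|\Delta_t\|$ and proceed as follows.

1. If $\alpha_t=0$, ignore the sample.
2. If $\alpha_t\ge K$, emit $(1,u_t,y_t)$.
3. Otherwise, assign the sample to the first group whose founding sample $s$ satisfies $\|\Delta_t/\alpha_t-\Delta_s/\alpha_s\|\le\beta$. If there is none, the sample founds a new group.

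A group stores its founder, the pair $(u_*,\alpha_*)$ of a member with the largest $\alpha_i$, and two sums over its members:
$$m:=\sum_i\alpha_i^2,\qquad z:=\sum_i\alpha_i\big(y_i-h(u_i,\hat\theta)\big).$$
As soon as a group has $m\ge K^2$, emit
$$\Big(\frac{\sqrt m}{\alpha_*},\;u_*,\;h(u_*,\hat\theta)+\frac{\alpha_*z}{m}\Big).\tag{12}$$
Note that $m<2K^2$ at all times. Let $\hat\theta_t$ be the estimate after sample $t$.

**Proposition 4.** *Under Assumptions 1 and 2, the algorithm has a fixed memory that depends only on the model. It does not use $\sigma$, and*
$$D_t(\theta,\hat\theta_t)=O(\log t\,\log\log t)\quad\text{almost surely}.\tag{13}$$
*In particular, $\hat\theta_t\to\theta$ almost surely on the event that, for every $\rho>0$,*
$$\inf_{\vartheta\in\Theta,\ |\vartheta-\theta|\ge\rho}\ \frac{D_t(\theta,\vartheta)}{\log t\,\log\log t}\longrightarrow\infty .$$

*Proof. Memory.* The normalized founders $\Delta_s/\alpha_s$ of a stage are bounded in absolute value by $G$, and are more than $\beta$ apart in $\|\cdot\|$. Apply P1 to them. The distance between founders $i$ and $k$ is at most
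$$\sum_{s\in S}\max_X|a_{is}-a_{ks}|.$$
The $N$-Lipschitz functions bounded by $N$ form a totally bounded subset of $C(X)$. Hence the number of groups never exceeds a constant $M$ determined by the model.

*Number of stages.* Suppose that $E$ equations have been emitted by time $t\ge4$. Write $g^{(e)}$ and $\bar r^{(e)}$ for the functions of the $e$-th one, and $G_e$ for the function $G$ of stage $e$.

The norm of $g^{(e)}$ in its own stage is $\alpha_i$ or $\sqrt m$, so it is at least $K$. By (5), at some point of $X$,
$$|g^{(e)}|\ge KG_e\ge2N\max\{1,|g^{(1)}|,\dots,|g^{(e-1)}|\}.$$
Every index $e$ thus violates the inequality in P2. All weights are at most $\sqrt t$, because $m\le t\alpha_*^2$. Consequently
$$E\le N\log t.\tag{14}$$

*Excitation retained.* The samples of stage $e$ contribute at most $2MK^2G_e^2$ to $D_t$ through the groups, and at most $(g^{(e)})^2$ through rule 2. By (5), both $G_e$ and $|g^{(e)}|$ are at most $\kappa G_{E+1}$. Including the unfinished stage, we obtain
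$$D_t\le C(E+1)\,G_{E+1}^2\quad\text{on }X.\tag{15}$$

*Error of the generated equations.* Let $Z_e:=\max_{k\le e}|\bar r^{(k)}(\theta)|$ and $Z_0:=0$. Let $x_e:=(\theta,\hat\theta)$, with the estimate used in stage $e$. For a stored equation, $g(x_e)=\bar r(\hat\theta)-\bar r(\theta)$. Since $\hat\theta$ minimizes the largest stored residual,
$$G_e(x_e)\le\max\{1,2Z_{e-1}\}.\tag{16}$$

If stage $e$ ends with (12), substituting (1) gives
$$\bar r^{(e)}(\theta)=\zeta_e+\frac1{\sqrt m}\sum_i\alpha_i^2\left(\frac{\Delta_i(x_e)}{\alpha_i}-\frac{\Delta_*(x_e)}{\alpha_*}\right),\qquad\zeta_e:=\frac1{\sqrt m}\sum_i\alpha_id_i .$$
Normalized members of a group are within $2\beta$ of each other. The second term is therefore at most $2\beta\sqrt m\,G_e(x_e)\le G_e(x_e)/4$ in absolute value. If the stage ends by rule 2 at time $i$, then $\bar r^{(e)}(\theta)=d_i=:\zeta_e$. In both cases,
$$|\bar r^{(e)}(\theta)|\le|\zeta_e|+\max\{1/4,\,Z_{e-1}/2\}.$$
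By induction, $Z_e\le\frac12+2\max_{k\le e}|\zeta_k|$. Then (16) gives
$$G_{E+1}(\theta,\hat\theta_t)\le1+4\max_{e\le E}|\zeta_e|.\tag{17}$$

*Noise.* The number $\alpha_i$, and the stage and group of sample $i$, are Borel functions of $u_1,\dots,u_i$. They are therefore predictable. For a fixed stage and group number, the sum $\sum_i\alpha_id_i$ has predictable weights whose squares add up to at most $2K^2$. The noise emitted by rule 2 is also such a sum, with at most one nonzero weight, equal to one.

Set $\zeta_e=0$ if stage $e$ is never completed. The exponential supermartingale inequality and a union bound give
$$\mathbb P(|\zeta_e|\ge s)\le2(M+1)\exp\big(-s^2/(4\sigma^2)\big).$$
By the Borel–Cantelli lemma, $\zeta_e^2=O(\log(e+1))$ almost surely. Combining this with (14), (15) and (17) proves (13). The last assertion follows at once. ∎

### B. Non-square summability

For a scalar linear regression, the excitation property sought in [1] is non-square integrability. Its counterpart for (1) is
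$$D_t(\theta,\vartheta)\to\infty\qquad\text{for every }\vartheta\in\Theta\setminus\{\theta\}.\tag{18}$$
For deterministic inputs and i.i.d. Gaussian noise, no estimator is consistent on all of $\Theta$ unless (18) holds for every $\theta$ [16]. The sufficient conditions in [16] place further restrictions on the inputs. Proposition 1 shows that, for consistency in probability, analytic models need none.

**Proposition 5.** *Let Assumption 1 hold and let the inputs be deterministic. Let the $d_i$ be uncorrelated, with zero mean and variance at most $\sigma^2$. Any measurable least-squares estimate $\theta_t^{\rm LS}$ over $\Theta$ satisfies*
$$\mathbb E\,D_t(\theta_t^{\rm LS},\theta)\le C\sigma^2,$$
*where $C$ depends only on the model. Under (18), $\theta_t^{\rm LS}\to\theta$ in probability.*

*Proof.* Fix $t$ and omit the indices with $\Delta_i\equiv0$ on $X$. If none remain, the bound is trivial. Consider the sensitivities, in the sense of [21],
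$$\omega_i:=\sup_{x:\,D_t(x)>0}\frac{\Delta_i(x)^2}{D_t(x)} .$$
We first bound their sum. Choose $x_i$ with $p_i:=\Delta_i(x_i)^2/D_t(x_i)\ge\omega_i/2$, and let $\bar p:=\sum_ip_i$. Draw $i_0,\dots,i_N$ independently with probabilities $p_i/\bar p$, and put
$$H_{kl}:=\frac{\Delta_{i_k}(x_{i_l})^2}{p_{i_k}D_t(x_{i_l})}.$$
Then $H_{ll}=1$, and $\mathbb EH_{kl}=1/\bar p$ for $k\ne l$.

By P1, one of the $N+1$ functions $\Delta_{i_k}/\sqrt{p_{i_k}}$, say the $l$-th, is a combination of the others with multipliers bounded by $N$. Evaluating at $x_{i_l}$ and using the Cauchy–Schwarz inequality gives $1\le N^3\sum_{k\ne l}H_{kl}$. Bound this by the sum over all pairs $k\ne l$ and take expectations. We obtain
$$\sum_i\omega_i\le2\bar p\le2N^4(N+1).$$

Now apply P1 to the functions $\Delta_i/\sqrt{\omega_i}$, which are bounded in absolute value by $\sqrt{D_t}$. This gives
$$\Big|\sum_id_i\Delta_i\Big|\le\sqrt{D_t}\,\sum_{s\in S}|A_s|,\qquad A_s:=\sum_id_i\sqrt{\omega_i}\,a_{is}.$$
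At $x=(\theta_t^{\rm LS},\theta)$, the least-squares property gives $D_t(x)\le2\sum_id_i\Delta_i(x)$. Hence
$$D_t(x)\le4N\sum_{s\in S}\max_XA_s^2 .$$

On a ball containing $X\subset\mathbb R^{2q}$, the Sobolev norm $H^{q+1}$ dominates the supremum norm. It is a Hilbert norm, the $a_{is}$ are uniformly bounded in it, and the $d_i$ are uncorrelated. Therefore
$$\mathbb E\max_XA_s^2\le C\sigma^2\sum_i\omega_i\le C\sigma^2 ,$$
which proves the first claim.

Under (18), the continuous functions $D_t(\cdot,\theta)$ increase to infinity on the compact set $\{\vartheta\in\Theta:|\vartheta-\theta|\ge\rho\}$. By Dini's argument they do so uniformly. Markov's inequality completes the proof. ∎

## VI. Examples

Assumption 1 covers sums of exponentials with unknown rates, neural networks with analytic activations, and the Stribeck friction law for one direction of motion,
$$y=\theta_1+\theta_2\exp(-\theta_3u^2)+\theta_4u ,$$
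on any compact sets of inputs and parameters. No monotonicity, convexity or initial guess is needed. The next two examples show that its main hypotheses cannot be dropped from Proposition 3.

*Analyticity cannot be weakened to $C^\infty$.* Let $\phi(s)=\exp(-1/s)$ for $s>0$, and $\phi(s)=0$ otherwise. On $U=[0,2]^2$ and $\Theta=[0,1]$, take
$$h\big((a,b),\vartheta\big)=\phi(\vartheta-a)\,\phi(b-\vartheta).$$
Let $\theta=0$ and $u_i=\big((i-1)/t,\ (i+\frac12)/t\big)$ for $i\le t$. All noise-free outputs vanish, and together the samples determine $\theta$. However, $\vartheta=(i-\frac14)/t$ fits every sample except the $i$-th. Hence (6) forces all $t$ samples to be stored.

*The inputs must be bounded.* Take $h(u,\vartheta)=\sin(u\vartheta)$, $\Theta=[0,\frac12]$ and $\theta=0$. For distinct primes $p_1,\dots,p_t$, let $u_i=\pi\prod_{k\ne i}p_k$. The noise-free samples determine $\theta$, while $\vartheta=1/p_i$ fits all of them except the $i$-th.

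## VII. Conclusions and Future Research

For analytic models on compact sets, separability is not needed to retain past excitation in a fixed memory. A bounded set of samples, chosen on-line, carries the bounded-noise information of the whole record up to a factor $1+\varepsilon$. A bounded set of averaged equations gives consistency under sub-Gaussian noise with nearly logarithmic excitation.

Three questions remain open. First, $N$ comes from Noetherianity and compactness, and both the deletion tests and the computation of the estimate are global problems over the parameter set. Explicit constants and efficient implementations for particular models are needed before the generators can be used in practice.

Second, Proposition 5 uses the whole record, while Proposition 4 asks for more than (18). We have not proved that a fixed-memory estimator can be consistent under (18) alone.

Third, our treatment of changing parameters is limited to detection and forgetting. An optimality result like F3 for drifting parameters in non-separable models remains to be found.
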